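# Which objective value gaps make the knapsack problem inapproximable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the 0-1 knapsack problem in which the total profit must avoid given intervals, called gaps, and ask which arrangements of gaps leave it approximable. Let the *isolation number* $\omega$ be the largest size of a set of integers whose non-zero differences, added to one allowed value, all fall into gaps. Let $\ell$ be the length of the longest gap, $B$ the capacity, and $\kappa=\omega\min\{\ell,B\}$. We give an approximation scheme whose running time is $\kappa$ times a polynomial in the input length and $1/\varepsilon$. Conversely, take any class of gap sets and capacities in which $B$ is at least the encoding length of the gaps and $\kappa$ is not polynomially bounded. Under the non-uniform, almost-everywhere Exponential Time Hypothesis, no polynomial algorithm for this class has even an inverse-polynomial performance guarantee. Under the same hypothesis, $\omega$ alone decides tractability when the capacity is unary, when it may be exceeded by a factor $1+\varepsilon$, and when a path of allowed length is sought in an acyclic digraph.

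## 1 Introduction

A selection of items can fit the capacity and still have an unacceptable total. Dolgui, Kovalyov and Quilliot [2] modelled this as follows. Given are non-negative integer profits $a_j$ and weights $b_j$, $j=1,\dots,n$, an integer capacity $B\ge1$, and a set
$$\Gamma=[\underline f_1,\overline f_1]\cup\dots\cup[\underline f_k,\overline f_k],\qquad k\ge 1,$$
made of intervals of non-negative integers, called *gaps*.

**Problem K-Gaps:**
$$\max F(x)=\sum_{j=1}^n a_jx_j,\quad\text{subject to}\quad G(x)=\sum_{j=1}^n b_jx_j\le B,\quad F(x)\notin\Gamma,\quad x\in\{0,1\}^n.$$

Integers outside $\Gamma$ are called *allowed*. Adjacent gaps are merged, so $\underline f_{i+1}\ge\overline f_i+2$. Let $\ell_i$ be the number of integers in gap $i$, $\ell=\max_i\ell_i$ and $A=\sum_j a_j$. We do not require $\overline f_k\le A$, since one item of weight $B+1$ can always arrange this. The optimal value is $F^*$. The binary encoding lengths of $\Gamma$, of the pair $(\Gamma,B)$ and of the whole instance are $L_\Gamma$, $L_0$ and $L$.

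The analysis in [2] is based on the total measure of the gaps. It gives fully polynomial time approximation schemes (FPTASes) when all gaps are polynomially close to zero. It also shows that one allowed value between two long gaps excludes any approximation, unless $\mathcal P=\mathcal{NP}$. Gaps of polynomial total measure in arbitrary positions are left open.

The two applications in [2] suggest that measure is not the whole story. In the first, vehicles must leave fully loaded, so the allowed values are isolated points. In the second, a working day is worthwhile only above a profit threshold, so there is one gap. Both can have exponential measure. Yet if the weights are small, the second is an ordinary knapsack problem followed by a comparison, while the first still contains Subset Sum. We therefore ask: *for which gaps and capacities can K-Gaps be approximated, whatever the items are?*

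Say that a set $U$ of integers *isolates* an allowed value $s$ if
$$s+u-v\in\Gamma\quad\text{for all distinct }u,v\in U.$$
The *isolation number* $\omega=\omega(\Gamma)\ge1$ is the largest size of a set that isolates some allowed value. Put
$$\kappa=\omega\cdot\min\{\ell,B\}.$$

We show that a $(1-\varepsilon)$-approximate solution can always be found in $\kappa\,(L/\varepsilon)^{O(1)}$ time (Theorem 2). Under the hypothesis stated in Section 2, and for $B\ge L_\Gamma$, a fixed power of $\kappa$ is necessary on *every* class of pairs $(\Gamma,B)$ with superpolynomial $\kappa$, even for a very weak approximation (Theorem 1). Each class with $B\ge L_\Gamma$ thus has either an FPTAS or no inverse-polynomial guarantee at all. The boundary is delicate: Section 3.2 gives gap sets that cross it when their left half is stretched by a factor of four.

Our algorithm combines profit scaling (Ibarra and Kim [4]) with representative sets (Monien [8]). The closest earlier technique is that of Marx, Sankar and Schepper [7]. In a degree-constrained subgraph problem, they use representative sets for sums that must avoid a forbidden set. They bound these sets by the number of forbidden values and derive lower bounds from half-induced matchings. Our easy bound $k\ell+1$ in Lemma 3 is of this kind, and it already settles the case left open in [2]. The new ingredients are a bound in terms of $\omega$, which permits exponentially long gaps, and the extraction of a hard instance from an arbitrary gap set with large $\omega$. Splitting a formula into a few groups of clauses is a standard device, cf. Pătraşcu and Williams [9]. Paths with forbidden lengths are studied in [3]. We know of no earlier classification of arbitrary gap sets for either problem.

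Section 2 proves the lower bound. Section 3 gives the algorithm, the classification and estimates of $\omega$. Section 4 treats paths and lists open questions.

## 2 Computational complexity

For a class $\mathcal C$ of pairs $(\Gamma,B)$, let K-Gaps$(\mathcal C)$ consist of the instances whose pair belongs to $\mathcal C$. The items are unrestricted. An algorithm has *guarantee* $\Delta$ if it returns a feasible solution of value at least $\Delta F^*$ on every feasible instance.

A class may be undecidable and may have members of only a few sizes. We therefore use the non-uniform, almost-everywhere form of the Exponential Time Hypothesis, measured in clauses, cf. [5]. Clauses have three distinct variables.

**Hypothesis nETH.** *There is $\gamma>0$ such that, for all sufficiently large $m$, no Boolean circuit of size $2^{\gamma m}$ decides satisfiability of 3-CNF formulas with $m$ clauses.*

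### 2.1 Layers of an isolating set

An isolating set need not have any regular form. We show that it nevertheless yields layers that behave like the digits of a number system.

**Lemma 1** *Let $U$ be a finite set of integers. Suppose that each $u\in U$ has an integer $s_u$ with $s_u+v-u\in\Gamma$ for all $v\in U\setminus\{u\}$. Suppose also that any $\rho$ consecutive integers include at most $K$ elements of $U$. Then there is $U'\subseteq U$ with $|U'|\ge|U|/(4kK+1)$ such that*
$$s_u+v-u+z\in\Gamma\quad\text{for all distinct }u,v\in U'\text{ and all integers }|z|\le\rho.$$

**Proof.** Fix $u$. The conclusion can fail for $v$ only if $s_u+v-u$ is among the first $\rho$ or the last $\rho$ integers of a gap. At most $2kK$ elements $v$ have this property. Join each of them to $u$ by an edge. The resulting graph on $U$ has average degree at most $4kK$. By Turán's theorem, it has an independent set of size at least $|U|/(4kK+1)$. ∎

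**Lemma 2** *Let $q,\mu\ge2$ and $t\ge1$ be integers with $\omega\ge(4k\mu q)^t$. Then there are an allowed value $s$ and $q$-element sets $U_1,\dots,U_t$, where $U_r$ has minimum $0$ and maximum $D_r$, such that, with $D_0=0$,*
$$s+u-v+z\in\Gamma\quad\text{for all distinct }u,v\in U_r\text{ and }|z|\le\mu D_{r-1}.\tag{1}$$
*Moreover,*
$$D_r>(q-1)\mu D_{r-1}\ge qD_{r-1},\qquad D_1+\dots+D_r\le2D_r,\qquad D_t\le s\le\overline f_k.\tag{2}$$

**Proof.** Put $N_t=q(4k\mu q)^{t-1}$. We show by induction that any set $U$ with $|U|\ge N_t$ that isolates $s$ has $q$-element subsets $U_1,\dots,U_t$ satisfying (1), where $D_r$ is the diameter of $U_r$. Each subset can then be translated to start at zero.

For $t=1$, take any $q$ elements. For $t\ge2$, choose $Y\subseteq U$ with $N_{t-1}$ elements and the smallest possible diameter $d$. Any $d$ consecutive integers include at most $N_{t-1}-1$ elements of $U$. Hence Lemma 1 applies with $s_u=s$, $\rho=\mu d$ and $K=\mu(N_{t-1}-1)$. It gives at least $N_t/(4k\mu N_{t-1})=q$ elements, and we take $q$ of them as $U_t$. The other layers are obtained from $Y$ by induction. Since $D_{t-1}\le d$, relation (1) also holds for $r=t$.

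As $s$ is allowed, (1) forces distinct elements of $U_r$ to differ by more than $\mu D_{r-1}$. This gives the first two parts of (2). The last follows from $s\pm D_t\in\Gamma$. ∎

### 2.2 Two reductions

Let $\varphi$ be a 3-CNF formula with $m$ clauses. An instance *represents* $\varphi$, with a known target $s>0$, if both conditions below hold.

- If $\varphi$ is satisfiable, some feasible solution has value $s$.
- If $\varphi$ is unsatisfiable, every feasible solution has value less than $2^{-m}s$.

**Proposition 1** *If $\min\{\ell,B\}\ge2^{18m}$, then $\varphi$ is represented by an instance with the pair $(\Gamma,B)$ and at most $8m+1$ items. It is computable in time polynomial in $m$ and $L_0$.*

**Proof.** The textbook reduction [1, Section 34.5.5] gives at most $8m$ positive integers $c_j$ and a target $T$, all below $10^{4m}$, such that some of the $c_j$ sum to $T$ exactly when $\varphi$ is satisfiable. Let $s$ be the integer just after a longest gap, so $s\ge\ell$. Introduce items with $a_j=b_j=c_j$, and a *base item* of profit $s-T$ and weight $B-T$.

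A selection that contains the base item and fits the capacity has value in $[s-T,s]$. The only allowed value there is $s$, and it is attained exactly when the selected $c_j$ sum to $T$. Without the base item, the value is below $8m\cdot10^{4m}<2^{17m}\le2^{-m}s$. ∎

The next reduction needs only a constant capacity when $g$ is fixed.

**Proposition 2** *Let $g\ge2$ be an integer, $m\ge g^2$, $B\ge2^g$ and*
$$\omega\ge(2^{g+5}k)^{10g^2}\,2^{10m}.$$
*Then $\varphi$ is represented by an instance with the pair $(\Gamma,B)$ and at most $2^{6m/g}$ items. It is computable from $\varphi$ and a table that depends only on $\Gamma$, $g$ and $m$. The size of the table and the computation time are polynomial in $2^{m/g}$ and $L_0$.*

**Proof.** Put $\beta=\lceil m/g^2\rceil$ and $p=4g^2$. Apply Lemma 2 with $q=2^\beta$, $\mu=2^{g+2}$ and $t=10g^2$. The table consists of $s$ and the layers. Write $P_h=D_{p+h}$ for $h=0,\dots,g$. The first $p$ layers will check consistency of truth values, and the next $g$ will force one item from each group. The remaining ones make $s$ large: by (2),
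$$s\ge q^{5g^2}P_g\ge2^{5m}P_g.\tag{3}$$

*Groups and bundles.* Split the clauses into groups $1,\dots,g$ of at most $\lceil m/g\rceil$ clauses each. If a variable occurs in groups $h_1<h_2<\cdots$, assign it to the pairs $(h_1,h_2),(h_2,h_3),\dots$. This makes at most $3m$ assignments in total. For each pair of groups, split its variables into *bundles* of at most $\beta$ variables. There are at most $3m/\beta+g^2\le p$ bundles. Number them $r=1,2,\dots$, and fix an injection $c_r$ from the truth assignments of bundle $r$ into $U_r$.

*Items.* Take a group $h$ and a truth assignment $\sigma$ of its variables that satisfies its clauses. Introduce an item with
$$\text{weight }2^{h-1}\quad\text{and profit }P_h+d(h,\sigma),\qquad d(h,\sigma)=\sum_r\pm c_r(\sigma).$$
The sum is over the bundles whose pair contains $h$. The sign is plus if $h$ is the first group of the pair and minus otherwise. By (2), $|d(h,\sigma)|\le2P_0$, so the profits lie in $[0,2P_g]$.

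Add a base item of weight $B-2^g+1$ and profit $s-(P_1+\dots+P_g)$, which is positive by (2) and (3). As $m/g\ge g\ge2$, the number of items is at most $1+g2^{3\lceil m/g\rceil}\le2^{6m/g}\le2^{3m}$.

Consider a selection of weight at most $B$, with $n_h$ items from group $h$. There are three cases.

(a) *The base item is not selected.* By (3), the value is at most $2^{3m+1}P_g<2^{-m}s$.

(b) *The base item is selected and some $n_h\ne1$.* Take the largest such $h$. The base item and the groups above $h$ leave capacity $2^h-1$. Hence $n_h\le1$, and so $n_h=0$. The value is $s-P_h+z$, where
$$z=\sum_{1\le h'<h}(n_{h'}-1)P_{h'}+\sum_{\text{selected items}}d(\cdot,\cdot).$$
Fewer than $2^g$ group items are selected. Therefore
$$|z|\le2^gP_{h-1}+2^{g+1}P_0\le\mu P_{h-1}.$$
Relation (1), with $r=p+h$, $u=0$ and $v=P_h$, shows that the value lies in $\Gamma$.

(c) *The base item is selected and all $n_h=1$.* The weight is $B$. The value is $s+\sum_r(u_r-v_r)$, where $u_r,v_r\in U_r$ encode the truth values given to bundle $r$ by its two groups. If $u_r=v_r$ for all $r$, the value is $s$, and the selected assignments combine into one that satisfies $\varphi$. Otherwise, take the largest $r$ with $u_r\ne v_r$. The earlier terms sum to at most $2D_{r-1}$ in absolute value, so the value lies in $\Gamma$ by (1).

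Every satisfying assignment of $\varphi$ gives a selection of type (c) and value $s$. Thus the instance represents $\varphi$. ∎

**Theorem 1** *Assume nETH. There is a constant $\delta>0$ with the following property. Let $\mathcal C$ be any class of pairs with $B\ge L_\Gamma$ on which $\kappa$ is not bounded by a polynomial in $L_0$. Then for no constant $c$ does K-Gaps$(\mathcal C)$ have an algorithm with running time $O(\kappa^\delta L^c)$ and guarantee $\kappa^{-\delta}L^{-c}$.*

**Proof.** Suppose there is such an algorithm. Choose pairs in $\mathcal C$ along which $\log\kappa/\log L_0\to\infty$, and put $m=\lfloor(\log_2\kappa)/36\rfloor$. Then $m\to\infty$ and $k\le L_0=2^{o(m)}$. Fix $g\ge2$.

If $\min\{\ell,B\}\ge2^{18m}$, Proposition 1 applies. Otherwise $\omega\ge2^{18m}$. Since $\omega\le\overline f_k+1$, we have $B\ge L_\Gamma\ge\log_2\omega\ge18m$. Hence Proposition 2 applies for all large $m$ in the sequence. In both cases, every formula with $m$ clauses is represented by an instance of length $L\le2^{(6/g+o(1))m}$, and
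$$\kappa^\delta L^c\le2^{(36\delta+6c/g+o(1))m}.\tag{4}$$

If the right-hand side is at most $2^m$, we can decide satisfiability. We run the algorithm within its time bound and check whether its output is feasible and has value at least $2^{-m}s$. With the pair and the table hard-wired, this test has a circuit of size
$$2^{c_0(36\delta+(6c+6)/g+o(1))m},$$
where $c_0\ge1$ is an absolute constant.

Take $\delta=\min\{\gamma,1\}/(72c_0)$, and then choose $g$ large in terms of $c$. For large $m$ in the sequence, (4) is below $2^m$ and the circuit size is below $2^{\gamma m}$. This contradicts nETH. ∎

The condition $B\ge L_\Gamma$ is used only to make room for the groups in Proposition 2. Any instance can be brought to this form by multiplying its weights and capacity by $L_\Gamma$.

## 3 Problem with polynomially bounded $\kappa$

### 3.1 An approximation scheme

Let $Z$ be a set of 0-1 vectors. Call $x\in Z$ *redundant* if, for every integer $y$ with $F(x)+y\notin\Gamma$, there is another $x'\in Z$ with $G(x')\le G(x)$ and $F(x')+y\notin\Gamma$. Here $y$ stands for the profit of the items still to be chosen. Let $e_j$ be the $j$-th unit vector.

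**Algorithm $H_\varepsilon$**

**Step 1** (Initialization) Make the zero vector a candidate. For each $V=1,2,4,\dots$ not exceeding $A$, perform Steps 2 and 3.

**Step 2** (Scaling) Put $\tilde a_j=\lfloor na_j/(\varepsilon V)\rfloor$. Set $X_{0,0}=\{0\}$, and regard all other sets $X_{j,r}$ as empty until they are computed.

**Step 3** (Recursion) For $j=1,\dots,n$ and $r=0,\dots,\lfloor2n/\varepsilon\rfloor$, compute
$$X_{j,r}=\mathit{Prune}\big(X_{j-1,r}\cup\{x+e_j\mid x\in X_{j-1,r-\tilde a_j},\ G(x)+b_j\le B\}\big).$$
Make all vectors of the sets $X_{n,r}$ candidates.

**Step 4** (Solution) Return a candidate of largest allowed value. If there is none, report infeasibility.

**Procedure $\mathit{Prune}(Z)$**

Scan $Z$ in non-decreasing order of weight. Delete the scanned vector if it is redundant in the current set. Return the surviving vectors.

Neither the algorithm nor the procedure needs to know $\omega$.

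**Lemma 3** *At most $k\ell+1$ vectors survive $\mathit{Prune}(Z)$, and at most $8k^2\omega$ of them have the same weight. In particular, $|X_{j,r}|\le16k^2\kappa$.*

**Proof.** A deletion cannot make another vector redundant. Hence each survivor $x$ has a *witness* $y$ such that $F(x)+y$ is allowed, while $F(x')+y\in\Gamma$ for every other survivor $x'$ with $G(x')\le G(x)$. In particular, survivors have distinct values. Adding the witness of a heaviest survivor to the other values gives distinct elements of $\Gamma$. This proves the first bound.

Now let $U$ be the set of values of the survivors of one weight. For $u\in U$ with witness $y$, put $s_u=u+y$. Then $s_u$ is allowed, and $s_u+v-u\in\Gamma$ for all other $v\in U$.

The allowed integers form two half-lines and $k-1$ bounded intervals. If $s_u$ lies in the upper half-line, then $u=\max U$. If it lies in the lower one, then $u=\min U$.

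Consider a bounded interval $I=[\alpha,\alpha']$, and let $U_I=\{u\in U\mid s_u\in I\}$. For $u_1<u_2<u_3$ in $U_I$,
$$s_{u_2}+u_1-u_2<\alpha\quad\text{and}\quad s_{u_2}+u_3-u_2>\alpha',$$
so $u_3-u_1>|I|$. Apply Lemma 1 to $U_I$ with $\rho=|I|$ and $K=2$. Taking $z=\alpha-s_u$ shows that the resulting subset isolates $\alpha$. Thus $|U_I|\le(8k+1)\omega$, and
$$|U|\le2+(k-1)(8k+1)\omega\le8k^2\omega.$$

Finally, $|X_{j,r}|\le\min\{k\ell+1,\ 8k^2\omega(B+1)\}\le16k^2\kappa$. ∎

**Theorem 2** *For every instance of K-Gaps and $0<\varepsilon\le1$, algorithm $H_\varepsilon$ has guarantee $1-\varepsilon$ and runs in $\kappa\,(L/\varepsilon)^{O(1)}$ time.*

**Proof.** If $F^*=0$, the zero vector is optimal. Otherwise, take an optimal $x^*$ and the value $V$ with $V\le F^*<2V$. Put $r_j=\sum_{i\le j}\tilde a_ix_i^*$, so $r_j<2n/\varepsilon$. We claim that $X_{j,r_j}$ contains a vector $x$ with
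$$G(x)\le\sum_{i\le j}b_ix_i^*\quad\text{and}\quad F(x)+\sum_{i>j}a_ix_i^*\notin\Gamma.$$
This is clear for $j=0$. If $x$ satisfies the claim for $j-1$, then $x+x_j^*e_j$ satisfies both relations for $j$ and is passed to *Prune*. Whenever a vector satisfying them is deleted, the definition of redundancy, with $y=\sum_{i>j}a_ix_i^*$, supplies another. The claim follows.

For $j=n$, we obtain a feasible candidate with
$$F(x)\ge\varepsilon Vr_n/n\ge F^*-\varepsilon V\ge(1-\varepsilon)F^*.$$

It remains to implement *Prune*. For each $x\in Z$, the integers $y$ with $F(x)+y\notin\Gamma$ form $k+1$ intervals. The endpoints of all these intervals cut the line into $O(k|Z|)$ cells. For each cell, count the undeleted vectors that cover it and are no heavier than the scanned vector. The scanned vector is redundant exactly when all its cells have count at least two. A segment tree with range additions and range minima performs the scan in $O(k|Z|\log(k|Z|+1))$ operations.

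By Lemma 3, $|Z|\le32k^2\kappa$. There are $O((n^2/\varepsilon)\log(A+2))$ calls, and both $k$ and $\log\kappa$ are $O(L)$. ∎

### 3.2 Classification and estimates of the isolation number

Call a scheme *soft* if it meets the definition of an FPTAS except that its solution may have weight up to $(1+\varepsilon)B$. Its value must still be allowed.

**Statement 1** *Assume nETH.*

1. *Let $\mathcal C$ be a class of pairs with $B\ge L_\Gamma$. If $\kappa$ is polynomially bounded in $L_0$, then K-Gaps$(\mathcal C)$ has an FPTAS. Otherwise, no polynomial algorithm has guarantee $L^{-c}$ for any constant $c$.*

*Now restrict only the gap sets to a class, and let the capacity be arbitrary.*

2. *With binary capacity, an FPTAS exists if and only if $\ell$ is polynomially bounded in $L_\Gamma$.*
3. *With unary capacity, an FPTAS exists if and only if $\omega$ is polynomially bounded in $L_\Gamma$.*
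4. *With binary capacity, a soft scheme exists if and only if $\omega$ is polynomially bounded in $L_\Gamma$.*

*The algorithmic directions do not need nETH.*

**Proof.** Part 1 combines Theorems 1 and 2.

If $U$ isolates $s$, then the numbers $s+u-\min U$, $u\ne\min U$, are distinct elements of $\Gamma$. So $\omega\le k\ell+1$, and the schemes in parts 2 and 3 follow from $\kappa\le(k\ell+1)\ell$ and $\kappa\le\omega B$. For the converses, apply Theorem 1 with $B=\ell+L_\Gamma$ and with $B=L_\Gamma$, respectively.

For part 4, run $H_\varepsilon$ with weights $\lfloor nb_j/(\varepsilon B)\rfloor$ and capacity $\lfloor n/\varepsilon\rfloor$. Every feasible solution stays feasible, and the output has true weight at most $(1+\varepsilon)B$. Conversely, for $B=L_\Gamma$ and $\varepsilon=1/(2B)$, a soft scheme respects the capacity and runs in polynomial time. Theorem 1 then applies. ∎

For a fixed number of gaps, $\omega$ has a simple geometric meaning. Define
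$$R=\max_{i<j}\frac{\min\{\ell_i,\ell_j\}}{\underline f_j-\overline f_i-1},$$
with $R=0$ if $k=1$. This ratio is large when two long gaps are close to each other.

**Proposition 3** $R<\omega<(16k(R+1))^k$.

**Proof.** For $k=1$ we have $\omega=1$, since a gap containing $s-d$ and $s+d$ contains $s$. Let $k\ge2$, let $i<j$ attain $R$, and put $d=\underline f_j-\overline f_i-1$. The set $\{0,d,\dots,\lfloor R\rfloor d\}$ isolates $\overline f_i+1$, so $\omega>R$.

If the upper bound fails, apply Lemma 2 with $q=2$, $\mu=\lfloor2R\rfloor+2$ and $t=k$. Let $s-D_r$ lie in gap $i_r$ and $s+D_r$ in gap $j_r$. As $r$ grows, $i_r$ does not increase, $j_r$ does not decrease, and $1\le j_r-i_r\le k-1$. Hence two consecutive indices $r$ and $r+1$ give the same two gaps. Both gaps are longer than $D_{r+1}-D_r>(\mu-1)D_r>2RD_r$, and fewer than $2D_r$ integers separate them. This contradicts the definition of $R$. ∎

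Thus, for fixed $k$ and unary capacity, the configuration found in [2], a short stretch between two long gaps, is the only obstacle. When $k$ grows, there are others. For $\lambda\in\{1,4\}$ and $s=16^{t+1}$, let $\Gamma_{\lambda,t}$ consist of the $2t$ gaps
$$[s-2\lambda16^j,\ s-\lambda16^j]\quad\text{and}\quad[s+16^j,\ s+2\cdot16^j],\qquad j=1,\dots,t.$$
Its encoding length is $O(t^2)$, and it has $R<1$.

**Proposition 4** $\omega(\Gamma_{1,t})\ge2^t$, *whereas* $\omega(\Gamma_{4,t})\le10$.

**Proof.** For $\lambda=1$, take the subset sums of the numbers $\frac32 16^j$, $j=1,\dots,t$. A non-zero difference of two such sums is within $16^j/10$ of $\pm\frac32 16^j$ for some $j$. Hence these $2^t$ sums isolate $s$.

For $\lambda=4$, let $U$ isolate $s'$, and let $d>0$ be a difference of two elements of $U$. The points $s'\pm d$ lie in different gaps. By construction, one of them is then at least twice as far from $s$ as the other. If $P$ is the larger distance, both $2d$ and $2|s'-s|$ lie between $P/2$ and $3P/2$. Therefore $|s'-s|/3\le d\le3|s'-s|$ for every such $d$, which gives $|U|\le10$. ∎

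With unary capacity, the class $\{\Gamma_{4,t}\}$ therefore has an FPTAS. Under nETH, the class $\{\Gamma_{1,t}\}$ has no inverse-polynomial guarantee. Corresponding gaps and feasible intervals of the two classes have lengths within a constant factor of each other.

The loading application also illustrates the criterion. Suppose that vehicles need only be filled to a fraction $1-\eta$ of their capacity. Each allowed value $s$ between two gaps then lies in a gap-free interval $[(1-\eta)C,C]$. A set isolating $s$ has diameter at most $C$ and differences greater than $\eta C/2$, so $\omega\le1+2/\eta$. Any fixed tolerance thus gives a soft scheme. This special case is close to the Subset Sum trimming of Kellerer et al. [6].

## 4 Conclusions and extensions

Under nETH and for $B\ge L_\Gamma$, the number $\kappa$ separates the classes of gaps and capacities that have an FPTAS from those that have no inverse-polynomial guarantee. For small or soft capacities, what matters is how the gaps mirror each other around an allowed value. The isolation number also governs a problem with no capacity at all.

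**Statement 2** *In an acyclic digraph with non-negative integer arc lengths, a path of allowed length between two given vertices can be found, or shown not to exist, in $\omega L^{O(1)}$ time, where $L$ is the input length. Under nETH, this problem has no polynomial algorithm on any class of gap sets on which $\omega$ is not polynomially bounded in $L_\Gamma$.*

**Proof.** Process the vertices in topological order, keeping at each a list of paths from the source. Form the list by extending the lists of the in-neighbours and applying *Prune*, with $F$ the length and $G\equiv0$. The lists have at most $8k^2\omega$ members by Lemma 3. As in Theorem 2, they retain a path that can be completed to an allowed length whenever one exists.

For the lower bound, take the items of Proposition 2 and ignore their weights. Place in series one arc for the base item and, for each group, parallel arcs for its items, with profits as lengths. The paths are exactly the selections of type (c). So a path of allowed length exists if and only if $\varphi$ is satisfiable. The circuit estimate in Theorem 1 applies with $m=\lfloor(\log_2\omega)/18\rfloor$. ∎

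Three questions remain open. First, our exponents of $\kappa$ are $1$ and a small constant $\delta$, and the best exponent may depend on the class. Second, Theorem 1 does not cover bounded capacities. This includes the case with all weights zero, where our way of forcing one item per group is unavailable. Third, we do not know whether a polynomially bounded $\omega$ suffices to find a spanning tree or an assignment of allowed cost in polynomial time.
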